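# Reachability at affine prices in shortage resource scenarios without production

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Priced Resource-Bounded Alternating-time Temporal Logic (PRB-ATL), agents buy shared resources at prices that depend on the remaining stock. Della Monica, Napoli and Parente proved that reachability is EXPTIME-complete for this logic. They suggested that it becomes simpler when resources cannot be produced, and stated NP-hardness for that case. We determine how far prices alone can raise this bound. We consider a single agent, no production, prices affine in the availability, and numbers written in binary. With one resource, reachability is complete for the class of problems solvable nondeterministically in time $2^{O(\log^2 N)}$ and, simultaneously, in polynomial space. When the number of resources is part of the input, it is PSPACE-complete. If the goal may require the stock to be exhausted, both lower bounds hold even when no price ever falls as a resource becomes scarcer.

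## 1 Introduction

Logics of strategic ability such as ATL [3] have been extended in several ways to describe agents whose actions need resources [1, 2, 6]. In the logic PRB-ATL of Della Monica, Napoli and Parente [9, 10], the resources form a bounded common pool. Agents pay for them with private money, and the price of a resource may depend on how much of it is left.

The main result of [10] is that model checking, and already reachability, is EXPTIME-complete. Its reductions use an opponent and actions that produce resources, while prices play no role in them. The closing discussion of [10] suggests that both problems are simpler without production. For that fragment it states that reachability is NP-hard with two agents and that model checking is PSPACE-hard.

We ask how much difficulty is created by the prices themselves. Our setting has the following features.

- *One agent.* There is no opponent, so a strategy is a sequence of actions.
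- *No production.* The availability can only decrease.
- *Affine prices.* The encoding of the price function is not fixed in [10]. We take the simplest one that depends on the stock, namely an affine function at each location.
- *Binary numbers.* Availabilities, consumptions, coefficients and money are written in binary.

If prices did not depend on the stock, reachability in this setting would be in NP, since it would suffice to guess how often each action is used. With affine prices the order of the actions matters too.

Let $N$ denote the input length, and let

$$\mathcal K=\mathrm{NTISP}\big(2^{O(\log^2N)},\,N^{O(1)}\big)$$

be the class of languages accepted by nondeterministic Turing machines that respect both this time bound and this space bound. It is closed under polynomial-time many-one reductions, and $\mathrm{NP}\subseteq\mathcal K\subseteq\mathrm{PSPACE}$.

Our main result is that, in the above setting, **reachability with one resource is $\mathcal K$-complete**. So the NP lower bound can be improved, unless unsatisfiability has nondeterministic algorithms of subexponential time. It cannot be improved to PSPACE, unless PSPACE is contained in nondeterministic quasi-polynomial time. A second reduction shows that **reachability is PSPACE-complete when the number of resources is part of the input**.

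The difficulty in the lower bounds is to keep a reliable memory. There is no opponent to challenge a wrong move, and an affine price cannot penalize a counter both for being too high and for being too low. We use the identity

$$\sum_t w(t)\,(x_{t+1}^2-x_t^2)=\sum_t\big(w(t)-w(t+1)\big)\,x_{t+1}^2 , \tag{1}$$

which holds for a counter $x$ that starts and ends at $0$. For a fixed increment, each term on the left is affine in $x_t$. For a non-increasing weight $w$, the right side is a sum of squares. Affine prices can therefore test the counter for as long as the agent can be forced to read a clock truthfully. With one resource this can be done for quasi-polynomially many steps, and with many resources for exponentially many.

## 2 Comparison with related works

In the resource logics of [1, 2] and in multi-weighted reachability games [5], an action has a fixed cost vector. The PSPACE-hardness proof in [5] uses an opponent. Countdown games [15] are EXPTIME-complete with a single decreasing counter, again because of alternation. These results do not account for the effect of stock-dependent prices on a single agent.

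For one player, Fearnley and Jurdziński [11] proved that reachability in bounded one-counter automata is PSPACE-complete. Their counter moves in both directions and is subject to hard bounds. In Section 4.2 we borrow their way of evaluating a quantified sentence: enumerate the universal choices, and count the existential ones in a stack of tracks of a single counter. Here the tests on the tracks must be obtained from prices.

The function $N^{\Theta(\log N)}$ is familiar from parametric shortest paths. Gusfield [14] proved that the shortest path changes at most $N^{O(\log N)}$ times when the weights are affine in one parameter, and Carstensen [7] gave a matching example. Her construction was simplified by Mulmuley and Shah [16] and made planar by Gajjar and Radhakrishnan [13]. Foschini, Hershberger and Suri [12] obtained the same bounds for time-dependent travel times.

Our clock reader is a variant of the Carstensen–Mulmuley–Shah construction. We write it as a program that restores its register, in the manner of Ben-Or and Cleve [4]. Our upper bound combines Gusfield's halving argument with Smith's exchange rule [18] and Davenport–Schinzel sequences [8].

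The bounds just cited count the breakpoints of a function of an external parameter. In our problem the parameter is moved by the walk itself, and the walk may be exponentially long. This allows the walk to carry polynomially many bits of memory, and it means that Gusfield's bound does not apply directly. We know of no earlier completeness result for this problem.

## 3 A logical formalization: PRB-ATL with affine prices

**Priced game structure.** We specialize the definition of [10] to our setting.

**Definition 1.** A *market* is a priced game structure with one agent $ag$ and $r$ resources. It consists of:

- a finite set of locations labelled with atomic propositions, and an initial location $q_0$;
- an initial availability $\vec m_0\in\mathbb N^r$;
- for each location, a finite list of actions, each with a target location and a consumption in $\mathbb N^r$, where the first action (*do-nothing*) consumes $\vec 0$;
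- for each location $q$, an affine price map $\rho_q$ with integer coefficients, such that $\rho_q(\vec m)\in\mathbb N^r$ for $\vec 0\le\vec m\le\vec m_0$.

A market obeys the *shortage law* if, at every location, the price of each resource is a non-increasing function of the availability of that resource alone.

**Syntax and semantics.** A configuration is a pair $\langle q,\vec m\rangle$. An action of $q$ with target $q'$ and consumption $\vec c$ is enabled if $\vec c\le\vec m$. It leads to $\langle q',\vec m-\vec c\rangle$ and costs $\rho_q(\vec m)\cdot\vec c$.

A *goal* $\psi$ is a Boolean combination of atomic propositions and of the availability tests $\sim\vec m$ of PRB-ATL, where $\sim$ is a comparison. The formula $\langle\langle ag^B\rangle\rangle\Diamond\psi$ holds if some finite sequence of enabled actions, of total cost at most $B$, leads from $\langle q_0,\vec m_0\rangle$ to a configuration satisfying $\psi$. This agrees with [10], because the agent can afterwards do nothing forever at no cost. The *reachability problem* asks whether such a formula holds in a given market.

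**Example 1.** Let $m_0=10$. From $q_0$ the agent may visit either of two shops, buy one unit, and return. The prices are $5$ and $10-m$. The cheapest way to exhaust the stock uses the second shop five times and then the first shop five times. Thus $\langle\langle ag^B\rangle\rangle\Diamond(=0)$ holds exactly when $B\ge35$.

**Consumption graphs.** In the reductions it is convenient to allow negative costs.

**Definition 2.** A *consumption graph* is a directed multigraph whose edges $e$ carry $\vec c_e\in\mathbb N^r$, $\alpha_e\in\mathbb Z$ and $\vec\beta_e\in\mathbb Z^r$. In a walk, the edge $e$ costs $\alpha_e+\vec\beta_e\cdot\vec y$, where $\vec y$ is the sum of the consumptions $\vec c$ of the preceding edges.

In the *tour problem* we are given a consumption graph in which all components of all consumptions are positive, a vertex $v_0$, a vector $\vec M$ and an integer $J$. A *tour* is a closed walk from $v_0$ with total consumption $\vec M$. The question is whether some tour costs at most $J$.

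We translate the tour problem into reachability. Let $Z$ bound the absolute values of all $\alpha_e$ and of all components of all $\vec\beta_e$. Add to the cost of each edge $e$ the amount

$$Z\big(|\vec y+\vec c_e|^2-|\vec y|^2\big)=Z|\vec c_e|^2+2Z\,\vec c_e\cdot\vec y ,$$

where $|\cdot|$ is the Euclidean norm. All coefficients become non-negative, and the cost of every tour grows by $Z|\vec M|^2$. Put $B=J+Z|\vec M|^2$. If $B<0$, the instance is negative.

Otherwise let $\vec m_0=\vec M$, so that $\vec y=\vec m_0-\vec m$. Replace each edge $e$ by three consecutive actions through two new locations:

1. The first action consumes nothing.
2. The second buys one unit of each resource. In terms of the modified coefficients, resource $i$ has price $\vec\beta_e[i]\,\vec y[i]$, plus $\alpha_e$ if $i=1$.
3. The third buys the rest of $\vec c_e$ at price zero.

All do-nothing actions lead to a sink, and a proposition $p$ labels only $v_0$. This market obeys the shortage law. It satisfies $\langle\langle ag^B\rangle\rangle\Diamond(p\wedge(=\vec0))$ exactly when some tour costs at most $J$.

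To obtain an atomic goal, as in [10], take $\vec m_0=\vec M+\vec 1$ instead, still with $\vec y=\vec m_0-\vec m$. From $v_0$ the agent may move freely to a new location. There it buys one unit of each resource $i$ at price $(B+1)\vec m[i]$ and enters the only location labelled $p$. The endowment is $B+r(B+1)$. This last purchase is enabled and affordable only if $\vec m=\vec1$, and it then leaves exactly $B$ for the tour. We have proved the following.

**Lemma 1.** *The tour problem reduces in polynomial time to reachability in markets with the same number of resources. One may require either that the goal is atomic, or that the market obeys the shortage law and the goal is $p\wedge(=\vec0)$.*

## 4 Complexity lower bounds for the reachability problem

Both reductions start from quantified linear equations and pass through a counter automaton whose costs depend on the bits of a clock. They differ in how the clock is implemented.

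### 4.1 Quantified equations

A *quantified equation* is a sentence

$$\exists X_0\,\forall\theta_1\,\exists X_1\cdots\forall\theta_k\,\exists X_k:\quad \sum_{i=1}^s a_i\xi_i+\sum_{j=1}^k a'_j\theta_j=a_0 . \tag{2}$$

All variables range over $\{0,1\}$, and the coefficients are integers in binary. The possibly empty blocks $X_0,\dots,X_k$ partition $\xi_1,\dots,\xi_s$.

Consider a nondeterministic machine that uses polynomial space and at most $2^k$ steps on a given input. Following Savitch [17], let $X_j$ encode three configurations $C_j,C_j',C_j''$. The machine accepts exactly when the following conditions hold under the quantifier prefix of (2):

- $C_0$ is initial and $C_0''$ is accepting;
- for $j\ge1$, the pair $(C_j,C_j'')$ equals $(C_{j-1},C'_{j-1})$ if $\theta_j=0$, and $(C'_{j-1},C''_{j-1})$ if $\theta_j=1$;
- $C_k$ reaches $C_k''$ in at most one step.

These conditions are computed by a NAND circuit of polynomial size. A gate with inputs $\xi,\xi'$ and output $\xi''$ is correct exactly when $\xi+\xi'+2\xi''-\zeta=2$ for some bit $\zeta$. Put the gate outputs and the bits $\zeta$ in $X_k$, and require the circuit output to be $1$.

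In each of these equations the two sides differ by less than $4$. Multiplying them by distinct powers of $4$ and adding therefore gives a single equivalent equation.

**Lemma 2.** *Every language in PSPACE reduces in polynomial time to the truth of quantified equations. For a language in $\mathcal K$, inputs of length $N$ yield sentences with $k=O(\log^2N)$ universal variables.*

### 4.2 Clocked automata

For $0\le t<T=2^\nu$, let $\theta_1(t),\dots,\theta_\nu(t)$ be the bits of $t$, most significant first. A *bit polynomial* is a multilinear polynomial $f$ in these bits with integer coefficients. It is *linear* if its degree is at most 1, and *quadratic* if its degree is at most 2. We write $\|f\|$ for the sum of the absolute values of its coefficients. The sum $\sum_{t<T}f(t)$ is computable in polynomial time, since a monomial of degree $i$ sums to $T/2^i$.

**Definition 3.** A *clocked automaton* with $\nu$ bits is a directed multigraph with an initial vertex. Each transition $e$ has an increment $\delta_e\in\mathbb Z$ and two linear bit polynomials $f_e,g_e$.

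A *run* is a closed walk $e_0\cdots e_{T-1}$ from the initial vertex whose counter values, given by $x_0=0$ and $x_{t+1}=x_t+\delta_{e_t}$, satisfy $x_T=0$. Its cost is

$$\sum_{t<T}\big(f_{e_t}(t)+g_{e_t}(t)\,x_t\big).$$

Fix a sentence (2) and an integer $k'$ with $2^{k'}>k+s$. We build a clocked automaton with $\nu=k+k'$ bits. A run consists of $2^k$ *rounds* of $2^{k'}$ steps each. The first $k$ bits of the clock are constant within a round, and they serve as the universal variables.

**Encoding of the variables.** The *level* $\operatorname{lev}(i)$ is the index of the block that contains $\xi_i$. Number the variables by non-decreasing level, and put $\operatorname{lev}(s+1)=k$. Let

$$E=8^{k+1},\qquad F=E^{2s+2}.$$

For $1\le i\le s+1$, *adding $a$ to track $i$* means adding $aE^i$ to the counter. The *content* of a track is the sum of the numbers added to it so far. A round proceeds as follows.

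1. For $j=1,\dots,k$, guess a bit $\gamma$ and add $a'_j\gamma$ to track $s+1$. Pay the *fine* $F\theta_j(t)$ if $\gamma=0$, and $F(1-\theta_j(t))$ if $\gamma=1$. Remember the last index $\ell$ at which $0$ was guessed, with $\ell=0$ if there is none.
2. For $i=1,\dots,s$, choose $\xi_i$ and add $a_i\xi_i$ to track $s+1$. In the same step, add $\xi_i$ to track $i$ if $\ell>\operatorname{lev}(i)$, and add $(1-2^{k-\operatorname{lev}(i)})\xi_i$ to it otherwise.
3. Add $-a_0$ to track $s+1$. Idle until the round ends, returning to the initial vertex.

A vertex stores only the position in the round and the value of $\ell$.

Suppose that no fine is paid, so that all guesses in step 1 are right. Call a round *clean* if, at its end, all tracks of level at least $\ell$ have content zero.

The rounds that share $\theta_1,\dots,\theta_j$ form an interval of $2^{k-j}$ rounds, and the last of them is the only one with $\ell\le j$. Over such an interval, a track $i\le s$ of level $j$ changes by the sum of the chosen values of $\xi_i$, minus $2^{k-j}$ times the last value. This change is zero exactly when all those values are equal.

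Hence all rounds are clean if and only if each $\xi_i$ depends only on $\theta_1,\dots,\theta_{\operatorname{lev}(i)}$ and the equation holds in every round. Such choices exist exactly when (2) is true.

**Encoding of the tests.** The contents of tracks $1,\dots,s$ never exceed $4^k$ in absolute value. So the tracks below track $i$ contribute at most $2\cdot4^kE^{i-1}=2^{-k-2}E^i$ to $|x|$.

Let $i(\ell)$ be the first track of level at least $\ell$. At the end of a round,

$$|x|\le2^{-k-2}E^{i(\ell)}\ \text{ if the round is clean},\qquad |x|\ge\tfrac12E^{i(\ell)}\ \text{ otherwise}. \tag{3}$$

The second bound follows by considering the highest non-zero track. The final round has $\ell=0$, and it is clean exactly when $x_T=0$.

Define integers $\omega_k,\dots,\omega_1$ and a linear bit polynomial $w$ by

$$\omega_j=F/E^{2i(j)}+\omega_{j+1}+\dots+\omega_k,\qquad w(t)=-\sum_{j\le k}\omega_j\theta_j(t).$$

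Then $w(t)-w(t+1)$ is zero inside a round. At the end of a non-final round it equals $F/E^{2i(\ell)}$, where $\ell$ is the position of the last zero among $\theta_1(t),\dots,\theta_k(t)$.

Besides its fine, let each transition cost $w(t)(\delta_e^2+2\delta_ex_t)$. This has the form required by Definition 3, and it equals $w(t)(x_{t+1}^2-x_t^2)$. By (1), the cost of a run is the sum of its fines plus

$$F\sum\big(x/E^{i(\ell)}\big)^2,$$

where the sum is over the ends of the non-final rounds.

All these terms are non-negative. By (3), a run with no fine and only clean rounds costs at most $F\cdot2^k\cdot2^{-2k-4}\le F/16$. Every other run costs at least $F/4$.

**Lemma 3.** *Given a sentence (2) and $k'$ with $2^{k'}>k+s$, one can construct a clocked automaton with $k+k'$ bits and a threshold, such that the sentence is true if and only if some run costs at most the threshold. The construction takes time polynomial in $2^{k'}$ and the size of the sentence.*

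### 4.3 A reduction with one resource

**Reading the clock.** Fix $h\ge1$, and put $b=2^h$ and $T=b^h=2^{h^2}$. Write $t<T$ as

$$t=d_1u_1+\dots+d_hu_h,\qquad u_j=b^{h-j},\quad 0\le d_j<b,$$

and let $t_j=d_1u_1+\dots+d_ju_j$, with $t_0=0$.

We build a layered graph, the *reader*, whose edges $\varepsilon$ have weights $\alpha_\varepsilon+\beta_\varepsilon\tau$ in a parameter $\tau$. Its lightest path at $\tau=t$ will spell out the digits of $t$. For a guess $\gamma\in\{0,\dots,b-1\}$, put

$$\lambda_j(\gamma,\tau)=u_j\gamma(\gamma+1)-\gamma-2\gamma\tau,\qquad \eta_j(\gamma)=\lambda_j(\gamma,t)+2\gamma t_{j-1}.$$

The difference $\eta_j(\gamma)-\eta_j(\gamma-1)=2\gamma u_j-1-2(t-t_{j-1})$ is at most $-1$ for $\gamma\le d_j$, and at least $1$ for $\gamma>d_j$. Therefore

$$\eta_j(\gamma)\ge\eta_j(d_j)+1\quad\text{for }\gamma\ne d_j. \tag{4}$$

The term $\lambda_j$ can be placed on an edge. The product $\gamma t_{j-1}$ is obtained recursively, using a register $z$.

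Let $\Lambda=12\cdot3^h\,hbT$ and $W_j=\Lambda^{h-j}$. For an integer $\mu$, the module $read_0(\mu)$ is empty. For $j\ge1$, the module $read_j(\mu)$ is:

1. Execute $read_{j-1}(\mu-2W_j)$.
2. Guess $\gamma$, pay $W_j\lambda_j(\gamma,\tau)+\mu z\gamma u_j$, and then add $\gamma$ to $z$.
3. Execute $read_{j-1}(4W_j)$.
4. Guess $\gamma'$, pay $W_j\lambda_j(\gamma',\tau)$, and then subtract $\gamma'$ from $z$.
5. Execute $read_{j-1}(-2W_j)$.

The two displayed guesses have *level* $j$. They are *right* if they equal $d_j$.

The reader is the unfolding of $read_h(0)$, started with $z=0$. It has $L=3^h-1$ layers of edges, one for each guess. A vertex stores its layer and a value $z\in\{0,\dots,hb-1\}$, and edges that would leave this range are omitted. The final vertices are merged into one sink. The reader has size $2^{O(h)}$.

Fix $\tau=t$, and define $\varphi_0=0$ and $\varphi_j=3\varphi_{j-1}+2W_j\eta_j(d_j)$. We claim that a call $read_j(\mu)$, entered with value $z$ and executed with right guesses only, restores $z$ and has weight $\varphi_j+\mu zt_j$.

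This is clear for $j=0$. For $j\ge1$, suppose first only that the guesses of levels below $j$ are right. By induction, the three inner calls contribute

$$3\varphi_{j-1}+t_{j-1}\big[(\mu-2W_j)z+4W_j(z+\gamma)-2W_j(z+\gamma-\gamma')\big].$$

The bracket equals $\mu z+2W_j\gamma+2W_j\gamma'$. So the whole call has weight

$$3\varphi_{j-1}+W_j\big(\eta_j(\gamma)+\eta_j(\gamma')\big)+\mu z\,(t_{j-1}+\gamma u_j). \tag{5}$$

Taking $\gamma=\gamma'=d_j$ proves the claim.

Let $P_t$ be the path on which all guesses are right. It exists, because along it $z$ is always a sum of at most $h$ digits.

**Wrong guesses do not pay.** Every call of level $j$ has $|\mu|\le4W_j/\Lambda$. This holds for $j=h$. If it holds at level $j$, then the inner calls have $|\mu|\le4W_j=4W_{j-1}/\Lambda$. Since $|\lambda_i(\gamma,t)|\le2bT$, a payment of level $i$ is at most $4hbT\,W_i$ in absolute value.

Let $P\ne P_t$ be a source–sink path, and let $j$ be the least level at which $P$ makes a wrong guess. Formula (5) applies to all level-$j$ calls of both $P$ and $P_t$. So the weight of either path is

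$$3^{h-j+1}\varphi_{j-1}+W_j\sum\eta_j(\gamma)+R,$$

where the sum is over its level-$j$ guesses.

The remainder $R$ collects the last terms of (5) and the payments of levels above $j$. It has at most $3^h$ terms, each at most $4hbT\,W_j/\Lambda$ in absolute value, so $|R|\le W_j/3$. By (4), $P$ is heavier than $P_t$ by at least $W_j/3>0$. As weights are integers, the difference is at least $1$.

**Information carried by the right path.** We extend edge labels additively to paths. The weight of $P_t$ at $\tau=t$ and its slope are

$$\varphi(t)=2\sum_j3^{h-j}W_j\,\eta_j(d_j),\qquad \beta(P_t)=-4\sum_j3^{h-j}W_j\,d_j .$$

Since $t$, $t_j$ and $d_j$ are linear bit polynomials, $\varphi$ is a quadratic one. So is

$$S(t)=\beta(P_0)+\dots+\beta(P_t),$$

because

$$2\sum_{t'\le t}d_j(t')=(b-1)t_{j-1}+u_jd_j(d_j-1)+2d_j(t-t_j+1).$$

The three summands come from the ranges $[0,t_{j-1})$, $[t_{j-1},t_j)$ and $[t_j,t]$.

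For $i<j$, there is a fixed layer in which every $P_t$ guesses $d_i$ while $z=d_j$. To find it, follow first inner calls down to level $j$, enter the middle call, follow first inner calls down to level $i$, and take the first guess of that level.

Consequently, for each monomial of degree at most 2 in the bits of $t$, there is a set of edges within one layer that $P_t$ meets exactly when the monomial equals $1$. Integer combinations of the indicator functions of these sets give part (c) of the next lemma.

**Lemma 4.** *The reader, and the polynomials $\varphi$ and $S$, can be constructed in time $2^{O(h)}$. They have the following properties.*

*(a) For $t<T$, we have $\alpha(P_t)+\beta(P_t)t=\varphi(t)$. Every other source–sink path $P$ has $\alpha(P)+\beta(P)t\ge\varphi(t)+1$.*

*(b) Both $\varphi$ and $S$ are quadratic bit polynomials.*

*(c) For every quadratic bit polynomial $f$, there are integer edge labels $\chi_f$ with $\chi_f(P_t)=f(t)$ for all $t<T$, and $|\chi_f(P)|\le\|f\|$ for all paths $P$. They are computable in time polynomial in $2^h$ and the size of $f$.*

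**Encoding of the clock and the counter.** Take a clocked automaton with $h^2$ bits. We represent time $t$ and counter value $x$ by the consumed amount $Ht+x$, for a large $H$.

Let $\Delta\ge1$ bound all $|\delta_e|$. Let $U$ be an integer bounding

$$L,\quad (T+1)\Delta,\quad \sum_\varepsilon|\beta_\varepsilon|,\quad \|S\|,\quad\text{and all of }\ \|f_e\|,\ \|g_e\|,\ \|t\,g_e\|.$$

Put $H=11U^2$.

Replace each transition $e$ by a copy of the reader followed by a closing edge. The source of the copy is the tail of $e$, and the closing edge enters the head of $e$. Each reader edge consumes $1$. The closing edge consumes $H+\delta_e-L\ge1$ and costs nothing.

For a reader edge $\varepsilon$ in layer $i\in\{0,\dots,L-1\}$, the amount consumed on entering the copy is $\hat y=y-i$. This edge costs

$$H\big(H\alpha_\varepsilon+\beta_\varepsilon\hat y\big)+\chi_{g_e}(\varepsilon)\,\hat y+\chi_{f_e}(\varepsilon)-H\chi_{tg_e}(\varepsilon)+H\delta_e\,\chi_S(\varepsilon), \tag{6}$$

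which is affine in $y$. Let $v_0$ be the initial vertex of the automaton, and let $M=HT$.

Traversing the replacement of $e$ consumes $H+\delta_e$. Since $H>(T+1)\Delta$, fewer than $T$ traversals consume less than $M$, and more than $T$ consume more. So a tour consists exactly of a run of the automaton together with a choice of one reader path for each step.

Fix a run. At step $t$ we have $\hat y=Ht+x_t$, whichever reader paths are chosen. Moreover, $|x_t|\le U$ and $0\le\hat y\le HU$. By (6), a reader path $P$ then costs $H^2(\alpha(P)+\beta(P)t)$, up to an error of at most

$$HU^2+HU^2+U+HU+HU^2\le5HU^2<H^2/2 .$$

By Lemma 4(a), the cheapest choice is $P_t$. Writing $e=e_t$, its exact cost is

$$H^2\varphi(t)+f_e(t)+g_e(t)x_t+H\big(\beta(P_t)x_t+\delta_eS(t)\big).$$

With $S(-1)=0$, the last bracket equals $S(t)x_{t+1}-S(t-1)x_t$. Summed over $t$, it telescopes to $S(T-1)x_T=0$.

So the cheapest tour over a given run costs exactly $H^2\sum_t\varphi(t)$ more than the run itself. This constant does not depend on the run, and it is computable by Lemma 4(b).

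Now take a language in $\mathcal K$ and an input of length $N$. Lemma 2 gives a sentence with $k=O(\log^2N)$. Choose $h=O(\log N)$ with $h^2-h\ge k$ and $2^h>h^2+s$, and add dummy universal variables until $k=h^2-h$. Apply Lemma 3 with $k'=h$, then the construction above, and then Lemma 1. Every step takes polynomial time, because $2^{O(h)}=N^{O(1)}$ and all numbers have polynomially many bits.

**Theorem 1.** *Reachability in markets (one agent, no production, affine prices) with one resource is $\mathcal K$-hard. This holds for atomic goals. It also holds under the shortage law for the goal $p\wedge(=0)$.*

### 4.4 Another reduction

With more resources, each bit of the clock can have its own register, and no recursion is needed.

Take a clocked automaton with $\nu$ bits. Let $T=2^\nu$, and let $\Delta\ge1$ bound its increments. Write

$$f_e=f_{e,0}+\sum_jf_{e,j}\theta_j,\qquad g_e=g_{e,0}+\sum_jg_{e,j}\theta_j .$$

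We use the counter $x$ and registers $z_1,\dots,z_\nu$, all initially zero. In this subsection, put

$$U=10\nu T^3+T\max_e\big(\|f_e\|+\|g_e\|T\Delta\big),\qquad W_j=(2U+1)^{\nu+1-j},$$

$$D_j=2\Big(\sum_{i<j}2^{\nu-i}z_i+2^{\nu-j}-t\Big)-1 .$$

Replace each transition $e$ by the following module of $L=2\nu+1$ layers.

1. For $j=1,\dots,\nu$, guess a bit $\gamma$, pay $W_j\gamma D_j+\gamma(f_{e,j}+g_{e,j}x)$, and add $\gamma$ to $z_j$.
2. For $j=\nu,\dots,1$, guess a bit $\gamma$, pay $W_j\gamma D_j$, and subtract $\gamma$ from $z_j$.
3. Pay $f_{e,0}+g_{e,0}x$, and add $\delta_e$ to $x$.

This is a consumption graph with $\nu+2$ resources. Every edge consumes one unit of resource $0$. Each of the $\nu+1$ variables has its own resource, of which an edge consumes $\Delta+1$ plus the change of that variable.

The variable attached to resource $i$ therefore equals $\vec y[i]-(\Delta+1)\vec y[0]$. In layer $l$ of a module, counted from $0$, we have $t=(\vec y[0]-l)/L$. So all payments are affine in $\vec y$. At the end we multiply them, and the threshold, by $L$ to make the coefficients integral.

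We require total consumption $LT$ of resource $0$, and $(\Delta+1)LT$ of every other resource. A tour then traverses $T$ modules and ends with all variables at zero. In particular, it lies over a run.

Fix a run. Guessing $\theta_j(t)$ at every index $j$ and time $t$ gives a tour over it, which we call the right tour. Consider any other tour over the same run, and let $j$ be the least index at which it ever guesses wrongly.

The registers $z_i$ with $i<j$ evolve identically in the two tours, so the terms $W_i\gamma D_i$ with $i<j$ agree. At each guess of index $j$, these registers hold $\theta_i(t)$. Thus $D_j$ is an odd integer that is negative exactly when $\theta_j(t)=1$. Each wrong guess of index $j$ therefore adds at least $W_j$ to the terms $W_j\gamma D_j$.

In either tour $|z_i|\le T$, so $|D_i|\le5T^2$. Also $|x|\le T\Delta$. All remaining terms therefore total at most $UW_{j+1}$ in absolute value, where $W_{\nu+1}=1$. Since $W_j>2UW_{j+1}$, the right tour is the cheapest one over the run.

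Its cost is the cost of the run plus $\sum_{t<T}\sum_j2W_j\theta_j(t)D_j$, evaluated with $z_i=\theta_i(t)$. This is the sum over $t$ of a fixed quadratic bit polynomial, so it is a computable constant.

Lemmas 2, 3 and 1, with $k'$ as small as possible, now give PSPACE-hardness. For membership, guess the actions one at a time, store only the configuration and the remaining money, and apply Savitch's theorem [17].

**Theorem 2.** *Reachability in markets is PSPACE-complete when the number of resources is part of the input. Hardness holds for atomic goals. It also holds under the shortage law for the goal $p\wedge(=\vec0)$.*

## 5 A matching upper bound for one resource

View a market with one resource as a consumption graph whose edges are the actions. It has at most $N$ vertices and at most $N$ edges. An edge with $c_e=0$ has $\alpha_e=\beta_e=0$.

Fix a reachable configuration. Among the walks that reach it, choose $\pi$ of least cost, then of least length, and then lexicographically least for a fixed order on the edges. Such a walk exists because costs are natural numbers.

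Since nothing is produced, any rearrangement of $\pi$ into a walk with the same endpoints is enabled and reaches the same configuration. A *factor* of $\pi$ is a contiguous subwalk. We extend $c$ and $\beta$ additively to factors.

**Exchanging loops.** Every non-empty closed factor $Y$ has $c(Y)>0$, since otherwise it could be deleted at no cost. Put $\sigma(Y)=\beta(Y)/c(Y)$.

Let $YY'$ be a factor in which both $Y$ and $Y'$ are non-empty and closed. Replacing it by $Y'Y$ changes the cost by $c(Y')\beta(Y)-c(Y)\beta(Y')$. This change cannot be negative, so

$$\sigma(Y)\ge\sigma(Y'). \tag{7}$$

If equality holds, the exchange preserves the cost.

**Exchanging parallel paths.** Let $P<P'$ be distinct walks with the same length and the same endpoints. We claim that $\pi$ does not contain disjoint occurrences of $P',P,P',P$ in this order.

Suppose that it does. For $i=1,2,3$, let $Y_i$ be the factor from the start of the $i$-th occurrence to the start of the next one. These are consecutive non-empty closed factors. Put

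$$D(Y)=\big(c(P)-c(P')\big)\beta(Y)-\big(\beta(P)-\beta(P')\big)c(Y).$$

Write $Y_1=P'X$. Replacing $P'XP$ by $PXP'$ changes the cost by

$$c(P)\beta(XP')+c(X)\beta(P')-c(P')\beta(XP)-c(X)\beta(P)=D(Y_1).$$

The new walk has the same length and is lexicographically smaller, so $D(Y_1)>0$. In the same way, $D(Y_3)>0$. Exchanging the second and third occurrences changes the cost by $-D(Y_2)$, so $D(Y_2)\le0$.

But $D(Y)/c(Y)$ is an affine function of $\sigma(Y)$. By (7), it is monotone along $Y_1,Y_2,Y_3$. This contradiction proves the claim.

**Counting short factors.** We use the following theorem of Davenport and Schinzel [8]. A sequence over $K$ symbols, with no two adjacent symbols equal and no subsequence $ababa$ with $a\ne b$, has length $O(K\log 2K)$.

Let $K_\ell$ be the number of distinct factors of $\pi$ of length $\ell$, so that $K_1\le N$. For $2\le\ell\le N$, put

$$K=\max\big(1,K_{\lfloor\ell/2\rfloor},K_{\lceil\ell/2\rceil}\big)\le N^N .$$

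Split each occurrence of a factor of length $\ell$ into halves of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. Classify the occurrences by their first, middle and last vertices, and by their starting position modulo $\ell$. There are at most $N^4$ classes, and the occurrences within a class are disjoint.

List the first halves of one class in order of occurrence. By the claim, this list has no subsequence $ababa$, so its value changes $O(K\log2K)$ times. The same holds for the second halves. The class therefore contains $O(K\log2K)$ distinct factors.

Hence $K_\ell\le N^{O(1)}K$. The recursion has depth $O(\log N)$, so $\pi$ has $N^{O(\log N)}$ distinct factors of length at most $N$.

**Compressing the walk.** Parse $\pi$ from the left. If the remaining part repeats a vertex, its shortest prefix that does so has the form $PC$, where $P$ is a possibly empty simple path and $C$ is a simple cycle. Remove the longest prefix of the form $PC^n$, and continue.

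No cycle $C$, regarded as a sequence of edges, is selected twice. Suppose otherwise. Then the part remaining after $C^n$ starts with $XC$ for some closed walk $X$, which is non-empty because $n$ is maximal. Applying (7) twice to the factor $CXC$ gives $\sigma(C)=\sigma(X)$.

Both exchanges then preserve the cost, so lexicographic minimality gives $CX\le XC$ and $XC\le CX$. Thus $XC=CX$, and the remaining part starts with $C$. This again contradicts the maximality of $n$.

**Lemma 5.** *In a market with one resource, every reachable configuration is reached at least cost by a walk*

$$P_0\,C_1^{n_1}P_1\cdots C_s^{n_s}P_s,\qquad s\le N^{O(\log N)},$$

*where the $P_i$ are simple paths, the $C_i$ are simple cycles, and $n_i\le m_0$.*

A nondeterministic machine can guess these pieces one at a time. It stores only the current piece, the location, the consumption, the cost and the number of pieces so far.

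Repeating a cycle $C$ for $n$ times costs $n$ times its first traversal, plus $\beta(C)c(C)\,n(n-1)/2$. So each piece is processed in polynomial time and space. The machine rejects if the consumption exceeds $m_0$ or the number of pieces exceeds the bound of Lemma 5. It accepts on reaching the goal at cost at most $B$.

**Theorem 3.** *Reachability in markets with one resource belongs to $\mathcal K$.*

**Corollary 1.** *For one agent, one resource, no production and affine prices, with numbers in binary, the reachability problem for PRB-ATL is $\mathcal K$-complete under polynomial-time many-one reductions.*

## 6 Discussion

Corollary 1 gives evidence that the one-resource problem is neither in NP nor PSPACE-hard. If it is PSPACE-hard, then $\mathrm{PSPACE}\subseteq\mathrm{NTIME}(2^{O(\log^2N)})$. If it is in NP, then $\mathcal K=\mathrm{NP}$. Unsatisfiable formulas with $k$ variables, padded to length at least $2^{\sqrt k}$, form a language in $\mathcal K$ by exhaustive search. So in that case unsatisfiability would have a nondeterministic algorithm running in time $2^{O(\sqrt k)}$ times a polynomial in the size of the formula.

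The two forms of our lower bounds cannot be combined unless $\mathcal K=\mathrm{NP}$. Under the shortage law, deleting a cycle leaves more stock and raises no later price. An atomic goal is then reached most cheaply along a simple path, and the problem is in NP.

Two cases remain open. For a fixed number $r\ge2$ of resources, our results place reachability between $\mathcal K$ and PSPACE. The ordering (7) of loops by a single ratio is specific to one resource. The same gap remains for one resource and several cooperating agents with separate endowments, since an exchange that helps one agent may harm another.
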